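# Dense braking platoons under time-to-collision feedback: a speed-gradient constraint in the continuum limit and a sharp threshold for causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the many-vehicle limit of the car-following feedback of Nick Zinat Matin, Yeo, and Delle Monache. It damps the relative velocity with gain $\beta/\tau^2$, where $\tau$ is the collision time of an optimal-velocity prediction with sensitivity $\alpha$. Each vehicle knows the future motion of its predecessor. The parameters are fixed, the $N$ gaps are of order $1/N$, and the platoon is braking: no vehicle starts slower than its predecessor, and the leader's speed decays at least at the exponential rate $\alpha$. The finite horizon is arbitrary for $\alpha\ge0.283$ and must satisfy an explicit bound otherwise.

For $\alpha\beta\le2$, all Filippov solutions converge, with error $O(N^{-1/8})$, to an explicit solution of a damped pressureless model with the constraint $\partial_xv\ge-2/\beta$. This limit has a Lipschitz speed, does not depend on the horizon, and is causal. The threshold is sharp. Whenever $\alpha\beta>2$, there are two leaders that agree during the first half of the time interval and whose limiting platoons already differ there; one of them violates the constraint. We do not identify the limit in that range. The proofs combine a balance law for the squared collision time, integrated over speeds, with two maximum principles in time and vehicle index.

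**Keywords.** Time-to-collision; vehicle platoons; many-particle limit; pressureless traffic flow; unilateral constraint; anticipation; Filippov solutions

**MSC codes.** 76A30, 34A36, 35R35, 93C15

## 1. Introduction and related work

A car-following law can be judged by what it guarantees for one pair of vehicles, and by the traffic it produces when many vehicles obey it. Both questions have been studied at length for the optimal velocity model (OVM) [3] and for follow-the-leader models. This paper takes up the second question for the time-to-collision (TTC) feedback introduced in [16].

**Prediction-based feedback in a platoon.** Let $X_n=x_{n-1}-x_n$ and $V_n=v_{n-1}-v_n$. The law of [16] is
$$
\dot v_n=\alpha\bigl(\mathcal V(X_n)-v_n\bigr)+\beta\,\frac{V_n}{\tau_n^2}, \tag{1.1}
$$
where $\tau_n$ is the time after which vehicle $n$ would hit its predecessor if it obeyed the OVM alone. The gain is discontinuous in the state and depends on the predecessor's future. For a single pair, [16] constructs Filippov solutions, rules out impacts at nonzero relative speed, and proves uniqueness under nondegeneracy conditions. The platoon is formulated there but not analyzed.

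We ask what a long, dense platoon does under (1.1). In particular, every vehicle uses the future: can this still be seen in the collective motion?

**Many-vehicle limits and constrained flows.** First-order follow-the-leader systems converge to scalar conservation laws [10]. Second-order systems with a gap-dependent gain lead to the Aw–Rascle–Zhang model [2, 9]. Recent work treats degenerate second-order dynamics [14] and anticipation through spatial averages [13]. In these models a vehicle responds to the present configuration.

The closest precedents for our limit are sticky particles [7] and pressureless flows with a maximal density. The latter were proposed for traffic in [5] and approximated by particles in [6]; see [17] for a recent derivation of the constrained Euler equations. The system obtained here constrains the rate of compression instead of the density:
$$
\begin{gathered}
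\partial_t\rho+\partial_x(\rho v)=0,\qquad \partial_tv+v\,\partial_xv=-\alpha v+u,\\
u\le0,\qquad \partial_xv\ge-\frac2\beta,\qquad u\Bigl(\partial_xv+\frac2\beta\Bigr)=0 .
\end{gathered}\tag{1.2}
$$
Since $\partial_xv$ corresponds to $V_n/X_n$, the constraint says that the kinematic TTC, gap divided by closing speed, is at least $\beta/2$. Barrier-function controllers impose such inequalities by design [15]. The law (1.1) contains no threshold, and the constraint emerges in the limit. We know of no earlier many-vehicle limit for (1.1) and no earlier derivation of (1.2).

**Balance law and maximum principles.** With the gain $\beta/X_n^2$, the feedback is the time derivative of $-\beta/X_n$. This structure underlies the limits in [2, 9] and the gap estimates in [8]. Our substitute is the squared predicted collision time, integrated over all speeds above the current one. For straight-line predictions this is twice an area swept by rays, in the spirit of Mamikon's sweeping tangents [1].

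Three other tools are borrowed. The Sturm estimate for the prediction comes from [16]. The ordering of speeds uses the incremental form of upwind schemes [12]. Comparison at a maximum point is modeled on the theory of monotone schemes [4], although we use no comparison principle for (1.1) itself.

### Contributions

All results concern the dense braking platoons of Assumption 2.1, including its condition on the horizon.

- **Existence and uniform estimates.** For large $N$, Filippov solutions of the whole platoon exist up to the horizon and satisfy an approximate complementarity relation with constants independent of $N$ (Proposition 3.5).
- **An explicit causal limit for $\alpha\beta\le2$.** Positions converge uniformly and speeds in $L^1$, with error $O(N^{-1/8})$, to a solution of (1.2) given by a closed formula (Theorem 4.4). No uniqueness or nondegeneracy at finite $N$ is assumed.
- **Anticipation for $\alpha\beta>2$.** For every such pair of parameters, there are admissible data for which causality and the constraint both fail along all convergent subsequences (Theorem 5.1).

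## 2. The platoon model and its candidate limit

### 2.1. The model

Fix a horizon $T>0$ and put $\varepsilon=1/N$. Vehicle $0$ is a prescribed leader, $x_0=x_L$ and $v_0=v_L$. For $1\le n\le N$,
$$
\dot x_n=v_n,\qquad \dot v_n=\alpha\bigl(\mathcal V(X_n)-v_n\bigr)+u_n,\qquad u_n=\frac{\beta V_n}{\tau_n(t,X_n,v_n)^2}, \tag{2.1}
$$
with $\mathcal V(r)=\tanh(r-2)+\tanh2$. Note that $0\le\mathcal V(r)\le r$ for $r\ge0$.

The prediction from time $t$, gap $X$, and speed $\eta$ solves
$$
\Xi'(s)=v_{n-1}(s)-\zeta(s),\qquad \zeta'(s)=\alpha\bigl(\mathcal V(\Xi(s))-\zeta(s)\bigr),\qquad (\Xi,\zeta)(t)=(X,\eta). \tag{2.2}
$$
Then $t+\tau_n$ is the infimum of the times $s\in[t,T]$ with $\Xi(s)=0$ and $\Xi'(s)<0$. Throughout, the infimum of an empty set of times is $T$. The function $v_{n-1}$ in (2.2) is the actual speed of the predecessor, so the platoon is solved one vehicle at a time.

**Assumption 2.1 (Dense braking platoons).**

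(i) $\alpha,\beta>0$, $v_{\max}\ge1+\tanh2$, and $T^2\bigl(\alpha\mathcal V'(0)-\alpha^2/4\bigr)<\pi^2$.

(ii) The speed $v_L:[0,T]\to[0,v_{\max}]$ is Lipschitz, $x_L(0)=0$, and $u_L:=\dot v_L+\alpha v_L\le0$ a.e.

(iii) $x_n(0)=x_\circ(n\varepsilon)$ and $v_n(0)=v_\circ(n\varepsilon)$. Here $x_\circ$ is Lipschitz on $[0,1]$, with $x_\circ(0)=0$ and $0<y_-\le-x_\circ'\le y_+$. The function $v_\circ:[0,1]\to[0,v_{\max}]$ is nondecreasing and left-continuous, with $v_\circ(0)=v_L(0)$.

This assumption is in force throughout. Positive constants $c,C$ depend only on its data, and never on $n$, $N$, or the choice of solution.

**Remark 2.2 (Meaning of the assumptions).** Since $\mathcal V'(0)=\cosh^{-2}2$, the horizon condition holds for every $T$ if $\alpha\ge0.283$, and for every $\alpha$ if $T\le44$. The function $\mathcal V$ is not rescaled. Thus at gaps of order $\varepsilon$ the nominal motion is $\dot v=-\alpha v$, up to $O(\varepsilon)$; we call this *free motion*. Item (ii) says that the leader brakes at least as hard as a free vehicle. Item (iii) allows jumps in the initial speed.

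### 2.2. Solution concept

We use the Filippov regularization in the state variables [11] and the following part of the main theorem of [16, §3].

**Theorem 2.3 (One pair [16]).** *Suppose $v_{n-1}:[0,T]\to[0,v_{\max}]$ is Lipschitz, $X_n(0)>0$, and $v_n(0)\in[0,v_{\max}]$. Then non-extendable Filippov solutions for vehicle $n$ exist. Each satisfies $X_n>0$ and $0\le v_n\le v_{\max}$ on its interval $[0,T^*)$. If $T^*<T$, then $X_n,V_n\to0$ as $t\uparrow T^*$.*

**Definition 2.4.** A *platoon solution* is a family of trajectories on $[0,T]$, with positive gaps and Lipschitz speeds, in which each follower is a Filippov solution on $[0,T)$ behind its predecessor.

Let $\Xi_t$ be the predicted gap from the actual state of vehicle $n$ at time $t$, and set
$$
\sigma_n^-(t)=\inf\{s\in[t,T]:\Xi_t(s)\le0\},\qquad \sigma_n^+(t)=\inf\{s\in[t,T]:\Xi_t(s)<0\}.
$$

**Lemma 2.5 (Effective collision time).** *Along a solution in Theorem 2.3 there is a measurable function $\vartheta_n$ such that, a.e.,*
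$$
u_n=\frac{\beta V_n}{\vartheta_n^2},\qquad \min\Bigl\{\frac{X_n}{v_{\max}},\,T-t\Bigr\}\le\sigma_n^--t\le\vartheta_n\le\sigma_n^+-t . \tag{2.3}
$$

*Proof.* Fix $t$. A state whose prediction has a tangential zero at $s$ is obtained by solving (2.2) backward from $(\Xi,\zeta)(s)=(0,v_{n-1}(s))$. As $s$ varies, these states trace a Lipschitz curve. This is a null set, which the regularization ignores. At every other state, $t+\tau_n=\sigma^-=\sigma^+$.

By continuous dependence, $\sigma^-$ is lower and $\sigma^+$ is upper semicontinuous in the state. Hence the convexified gain lies between $\beta/(\sigma^+-t)^2$ and $\beta/(\sigma^--t)^2$. This defines $\vartheta_n$ where $V_n\ne0$; elsewhere take $\vartheta_n=\sigma_n^--t$. Finally, $\mathcal V<v_{\max}$ keeps $\zeta\le v_{\max}$, so $\Xi_t'\ge-v_{\max}$. ∎

From now on, $u_n$ denotes the feedback in (2.3).

### 2.3. The constrained flow

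The natural variables are the *look-ahead points* $w_n=x_n+\frac\beta2v_n$. With $\gamma=1-\alpha\beta/2$, they satisfy, for $n\ge1$,
$$
w_{n-1}-w_n=X_n+\frac\beta2V_n,\qquad \dot w_n=\gamma v_n+\frac\beta2\bigl(\alpha\mathcal V(X_n)+u_n\bigr). \tag{2.4}
$$

For labels $m\in(0,1]$, the free trajectories are
$$x^f(t,m)=x_\circ(m)+v_\circ(m)\,\frac{1-e^{-\alpha t}}{\alpha}.$$
Put $x^f(t,0)=x_L(t)$, $v^f=\partial_tx^f$, and $w^f=x^f+\frac\beta2v^f$. Let $u^f=\partial_tv^f+\alpha v^f$, which equals $u_L$ for $m=0$ and vanishes otherwise.

By Assumption 2.1, $w^f$ is Lipschitz in $t$, uniformly in $m$, and lower semicontinuous in $m$. Moreover,
$$
v^f(t,m)\quad\text{and}\quad w^f(t,m)+y_+m\quad\text{are nondecreasing in }m. \tag{2.5}
$$

**Definition 2.6 (Constrained flow).** For $\alpha\beta\le2$, set
$$
\begin{aligned}
w(t,m)&=\min_{0\le m'\le m}w^f(t,m'),\\
x(t,m)&=e^{-2t/\beta}x_\circ(m)+\frac2\beta\int_0^te^{-2(t-s)/\beta}\,w(s,m)\,ds .
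\end{aligned}\tag{2.6}
$$
Write $v=\partial_tx$, $u=\partial_tv+\alpha v$, and $y=-\partial_mx$. Then $w=x+\frac\beta2v$.

**Proposition 2.7 (Properties of the constrained flow).** *Let $\alpha\beta\le2$.*

(a) *The functions $x$ and $v$ are Lipschitz, $x(\cdot,0)=x_L$, and $y_-e^{-2t/\beta}\le y\le y_+$.*

(b) *For every $m$ and a.e. $t$, if $m'$ is a minimizer in (2.6), then*
$$u(t,m)=u^f(t,m')-\frac{2\gamma}\beta\bigl(v(t,m)-v^f(t,m')\bigr)\le0 .$$

(c) *Almost everywhere, $\partial_ty+\frac2\beta y\ge0$ and $u\,(\partial_ty+\frac2\beta y)=0$.*

*In Eulerian coordinates, $\rho=1/y$ and $v$ therefore solve (1.2) inside the region occupied by the platoon. The first equation holds in distributions and the other relations hold a.e.*

*Proof.* (a) The function $w$ is Lipschitz in $t$ and nonincreasing in $m$. By (2.5) it is $y_+$-Lipschitz in $m$. The claims follow from (2.6) and $v=\frac2\beta(w-x)$.

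(b) Take $t\in(0,T)$ at which $w(\cdot,m)$ and $v_L$ are differentiable. The nonnegative function $w^f(\cdot,m')-w(\cdot,m)$ vanishes at $t$, and so does its derivative. Thus $\gamma v+\frac\beta2u$ at $m$ equals $\gamma v^f+\frac\beta2u^f$ at $m'$, which is the stated identity.

Since $w(\cdot,m)\le w^f(\cdot,m')$ and $x_\circ(m)\le x_\circ(m')$, formula (2.6) gives $x(t,m)\le x^f(t,m')$. The two look-ahead points agree at $t$, so $v(t,m)\ge v^f(t,m')$. As $\gamma\ge0$, we get $u\le0$.

(c) We have $\partial_ty+\frac2\beta y=-\frac2\beta\partial_mw\ge0$. For $m'<m$, the difference $w^f(t,m')-w^f(t,m)$ is nonincreasing in $t$, by (2.5), $u_L\le0$, and $\gamma\ge0$. Hence the times at which $w(t,m)=w^f(t,m)$ form an initial interval, possibly empty. There $x=x^f$ and $u=0$. At any other time the minimum is attained at some $m'<m$, and $w(t,\cdot)$ is constant on $[m',m]$. Then $\partial_mw=0$ wherever it exists.

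Finally, $(t,m)\mapsto(t,x(t,m))$ is bi-Lipschitz by (a), and $\partial_xv=\partial_ty/y$. ∎

The initial speed of the constrained flow is
$$v(0,m)=\min_{m'\le m}\Bigl\{v_\circ(m')+\frac2\beta\bigl(x_\circ(m')-x_\circ(m)\bigr)\Bigr\}.$$
Initial speeds that violate the constraint are thus lowered at once.

**Example 2.8 (A stopped leader).** Let $v_L\equiv0$, $x_\circ(m)=-m$, and $v_\circ(m)=v_*$ for $m>0$. Then $w=\min\{0,w^f\}$, and the Eulerian speed is
$$v=\min\{v_*e^{-\alpha t},\,-2x/\beta\}.$$
A linear braking ramp forms behind the obstacle. There is no velocity shock and no concentration of mass.

## 3. Estimates uniform in the number of vehicles

This section holds for every value of $\alpha\beta$. We first show that predicted gaps are almost concave. We then derive the balance law that produces the constant $2/\beta$.

**Notation for this section.** We argue by induction on $n$. Vehicles $0,\dots,n-1$ form a platoon solution on $[0,T]$, and vehicle $n$ is any non-extendable Filippov solution on $[0,T^*)$. Proposition 3.5 closes the induction. From §3.2 on, we drop the index from $X_n,V_n,u_n,\vartheta_n,\sigma_n^\pm$.

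### 3.1. The monotone part of the speeds

The OVM term need not preserve the ordering of speeds, but its effect can be separated. The gain $k_n=\beta/\vartheta_n^2$ is locally bounded by (2.3). Define $p_0=v_L$, $e_0=0$, and
$$
\dot p_n=-\alpha p_n+k_n(p_{n-1}-p_n),\qquad p_n(0)=v_n(0),\qquad e_n=v_n-p_n .
$$

**Lemma 3.1 (Monotone part).** *There is a constant $K$ such that*
$$
p_n\ge p_{n-1},\quad \dot p_n+\alpha p_n\le0,\quad 0\le e_n\le K\varepsilon,\quad V_n\le e_{n-1},\quad X_n\le K\varepsilon .
$$

*Proof.* We use induction, starting from Assumption 2.1(ii). Since $\dot p_{n-1}+\alpha p_{n-1}\le0$,
$$(p_n-p_{n-1})'\ge-(\alpha+k_n)(p_n-p_{n-1}).$$
The initial difference is nonnegative, so $p_n\ge p_{n-1}$. Therefore $\dot p_n+\alpha p_n\le0$. Next,
$$\dot e_n=-\alpha e_n+k_n(e_{n-1}-e_n)+\alpha\mathcal V(X_n),\qquad e_n(0)=0 .$$
This gives $e_n\ge0$, and hence $V_n\le e_{n-1}$.

Let $Y(t)=y_+\varepsilon\cosh(\sqrt\alpha\,t)$, and suppose inductively that $e_{n-1}\le Y'$. Then $X_n\le Y$, so $\alpha\mathcal V(X_n)\le Y''$. It follows that $(e_n-Y')'\le-k_n(e_n-Y')$, and thus $e_n\le Y'$. ∎

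**Lemma 3.2 (Almost concave predictions).** *Let $t<r\le T$. Consider a prediction from time $t$ and gap $X>0$, with any initial speed, such that $\Xi\ge0$ on $[t,r]$.*

(a) *If it starts from the actual state, then $\Xi\le C\varepsilon$ on $[t,r]$ and $|V_n(t)|(r-t)\le C\varepsilon$.*

(b) *If $K\varepsilon(r-t)<e^{-\alpha T}X$, then $\Xi\ge X/2$ on $[t,\,t+e^{-\alpha T}(r-t)/4]$. If also $\Xi(r)=0$, then $\Xi'(r)<0$.*

*Proof.* Since $\mathcal V(\Xi)\ge0$, the function $P(s)=e^{\alpha s}(p_{n-1}(s)-\zeta(s))$ is nonincreasing on $[t,r]$. Moreover,
$$\Xi'=e_{n-1}+e^{-\alpha s}P .$$

(a) Write $V_n^-=\max\{-V_n,0\}$. By Lemma 3.1, $e^{-\alpha t}P(t)=V_n(t)-e_{n-1}(t)\le-V_n^-(t)$. Hence
$$0\le\Xi(s)\le X_n(t)+K\varepsilon(s-t)-e^{-\alpha T}V_n^-(t)(s-t).$$
Both claims follow because $X_n,V_n\le K\varepsilon$.

(b) The function $\Xi^c(s)=X+\int_t^se^{-\alpha s'}P(s')\,ds'$ is concave in the variable $\theta(s)=\int_t^se^{-\alpha s'}ds'$. Also $\Xi^c\le\Xi\le\Xi^c+K\varepsilon(s-t)$, so $\Xi^c(r)\ge-X$. Concavity gives $\Xi^c(s)\ge X/2$ whenever $\theta(s)\le\theta(r)/4$. This includes the stated interval.

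If $\Xi(r)=0$, then $P(r)\theta(r)\le\Xi^c(r)-X\le-X$. Therefore $\Xi'(r)\le K\varepsilon-e^{-\alpha T}X/(r-t)<0$. ∎

### 3.2. The speed margin

By Assumption 2.1(i), we can choose $\nu>\mathcal V'(0)$ and $\omega\in(0,\pi/T)$ with $\alpha\nu-\alpha^2/4\le\omega^2$. Fix a smooth function $\widetilde{\mathcal V}$ that equals $\mathcal V$ near $0$ and satisfies $0\le\widetilde{\mathcal V}'\le\nu$ on $\mathbb R$.

For large $N$, Lemma 3.2(a) keeps $\Xi_t$ in the interior of the interval of agreement up to time $\sigma^+(t)$. Replacing $\mathcal V$ by $\widetilde{\mathcal V}$ therefore changes neither $\sigma^\pm$ nor the equations satisfied by the actual trajectory. We make this replacement for the rest of the section. Lemma 3.2 remains valid, since $\widetilde{\mathcal V}\ge0$ on $[0,\infty)$.

**Lemma 3.3 (Speed margin).** *For $t<r\le T$, the predicted gap at time $r$ is strictly decreasing in the initial speed. It vanishes for exactly one speed $b(r;t,X)$. Along the solution, put*
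$$q(t,r)=b(r;t,X(t))-v_n(t).$$

(a) *We have $\Xi_t(r)=\bar\phi\,q(t,r)$, where $c(r-t)\le\bar\phi\le r-t$ and $\bar\phi=r-t+O((r-t)^2)$.*

(b) *For fixed $r$, the function $q(t,r)+\int_0^tu$ is $C^1$ in $t$. Its derivative is $\varrho(t,r)q(t,r)$, where*
$$\Bigl|\varrho(t,r)-\frac1{r-t}\Bigr|\le C_0 .$$

*Proof.* The field in (2.2) is continuous in time, and smooth and globally Lipschitz in the state. Its flow is therefore $C^1$ in all arguments. The functions $\phi=-\partial_\eta\Xi$ and $\psi=\partial_X\Xi$ solve
$$f''+\alpha f'+\alpha\widetilde{\mathcal V}'(\Xi)f=0$$
with data $(f,f')(t)=(0,1)$ and $(1,0)$, respectively.

Sturm comparison for $e^{\alpha(s-t)/2}\phi(s)$ gives
$$\phi(r)\ge e^{-\alpha(r-t)/2}\,\frac{\sin(\omega(r-t))}{\omega}\ge c(r-t).$$
Consequently $(e^{\alpha s}\phi')'\le0$, so $\phi(r)\le r-t$. The coefficients of the equation are bounded. Hence, uniformly in the initial state,
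$$\phi(r)=r-t+O((r-t)^2),\qquad \psi(r)=1+O((r-t)^2).$$
Thus $b$ exists and is unique. Part (a) holds with $\bar\phi$ the mean of $\phi(r)$ over speeds between $v_n$ and $b$.

By the implicit function theorem, $b$ is $C^1$ and
$$\partial_Xb=\frac{\psi(r)}{\phi(r)}=\frac1{r-t}+O(1).$$
A prediction that vanishes at $r$ satisfies $\zeta(s)=b(r;s,\Xi(s))$ for $s<r$. Differentiating at $s=t$ gives
$$\partial_tb+(v_{n-1}-b)\,\partial_Xb=\alpha(\widetilde{\mathcal V}(X)-b).$$
Combining this with (2.1), we obtain $\partial_tq=(\partial_Xb-\alpha)q-u$. This proves (b). ∎

### 3.3. The balance law

For $t<s\le T$, define
$$
M(t,s)=\min_{t<r\le s}q(t,r),\qquad Q(t,s)=(s-t)\,M(t,s)^+,\qquad W(t)=2\int_t^TQ(t,s)\,ds .
$$
The minimum exists because $q(t,r)\to+\infty$ as $r\downarrow t$. When positive, $M(t,s)$ is the least additional speed that causes a predicted contact by time $s$. By Fubini's theorem, $W$ is the integral, over speeds $\eta>v_n$, of the squared time to the first predicted zero, capped at the horizon.

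For $s<T$, we have $M>0$ exactly when $s<\sigma^-$, and $M<0$ exactly when $s>\sigma^+$. Since $M(t,s)\le q(t,s)$, Lemmas 3.2(a) and 3.3(a) give
$$
0\le Q\le C\varepsilon,\qquad W(t)\le C\varepsilon\,(\sigma^-(t)-t). \tag{3.1}
$$

**Lemma 3.4 (Balance law).** *The function $W$ is locally absolutely continuous on $[0,T^*)$, and*
$$E:=\dot W+\beta V+2X\ge-C_0W\qquad\text{a.e.}$$
*In addition, $E\le C_0W$ at a.e. time at which*
$$K\varepsilon\,(\sigma^-(t)-t)<e^{-\alpha T}X(t). \tag{3.2}$$

*Proof.* *Step 1: differentiation of the minimum.* Fix $s<T$. For $t$ in a compact subset of $[0,\min\{s,T^*\})$, the minimizers $r$ stay a positive distance from $t$. By Lemma 3.3(b), $M(\cdot,s)$ is locally Lipschitz.

If $r$ is a minimizer at $t$, then $q(\cdot,r)-M(\cdot,s)$ is nonnegative near $t$ and vanishes at $t$. Hence, for a.e. $t$,
$$\partial_tM=\varrho(t,r)M-u .$$
Almost everywhere on $\{M=0\}$ we have $\partial_tM=0$, and therefore $u=0$. By (2.3), $M>0$ implies $s<t+\vartheta$, and $M<0$ implies $s>t+\vartheta$. In all three cases, for a.e. $t$,
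$$
R:=\partial_tQ+(s-t)\,u\,\mathbf 1_{\{s<t+\vartheta\}}=\Bigl(\varrho(t,r)-\frac1{s-t}\Bigr)Q . \tag{3.3}
$$
Since $r\le s$, we have $R\ge-C_0Q$. If $r=s$, we also have $R\le C_0Q$.

*Step 2: location of the minimizer.* Suppose that (3.2) holds, $Q(t,s)>0$, and $r<s$ is a minimizer. The prediction with initial speed $b(r;t,X(t))$ is nonnegative on $[t,s]$ and vanishes at $r$. Its derivative at $r$ is then zero. This contradicts Lemma 3.2(b), because $r<\sigma^-(t)$. Thus (3.2) implies $R\le C_0Q$.

*Step 3: integration.* Let $t_1<t_2<T^*$. For $s\le t_2$, Lemma 3.3(a) shows that $(r-t)q(t,r)\to X(s)$ as $t\uparrow s$, uniformly in $r\in(t,s]$. Hence $Q(t,s)\to X(s)$.

Integrate (3.3) over $t\in(t_1,\min\{t_2,s\})$ and then over $s\in(t_1,T)$. The integrals can be exchanged, because $R$ is bounded below and $u$ is bounded on $[t_1,t_2]$. The result is
$$
W(t_2)-W(t_1)+2\int_{t_1}^{t_2}X\,dt=\int_{t_1}^{t_2}\Bigl(2\int_t^TR\,ds-u\vartheta^2\Bigr)dt .
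$$
Since $u\vartheta^2=\beta V$, this proves absolute continuity and gives $E=2\int_t^TR\,ds$. The bounds follow from Steps 1 and 2. ∎

### 3.4. Existence and approximate complementarity

**Proposition 3.5 (Existence and uniform relations).** *For all sufficiently large $N$, platoon solutions exist. In fact, every successive choice of non-extendable Filippov solutions yields one.*

*There is a constant $\kappa>0$ such that every platoon solution admits Lipschitz functions $A_n:[0,T]\to[0,\infty)$, $1\le n\le N$, with*
$$A_n(t)\le C\varepsilon\,(\sigma_n^-(t)-t),\qquad A_n(T)=0, \tag{3.4}$$
$$\bigl|\dot A_n+w_{n-1}-w_n\bigr|\le\kappa A_n\quad\text{a.e.}, \tag{3.5}$$
$$A_n^3\,|u_n|\le C\varepsilon^4\quad\text{a.e.} \tag{3.6}$$

*Proof.* *Step 1: a lower bound.* By Lemma 3.4, $H=W+\beta X$ satisfies $\dot H\ge-(C_0+2/\beta)H$. Since $H(0)\ge\beta y_-\varepsilon$, there is $c_0>0$ with
$$W+\beta X\ge2\beta c_0\varepsilon\qquad\text{on }[0,T^*). \tag{3.7}$$

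*Step 2: continuation.* Suppose $T^*<T$. By Theorem 2.3, $X,V\to0$ at $T^*$. The predictions $\Xi_t$ then converge to a prediction $\Xi^*$ with $\Xi^*(T^*)=(\Xi^*)'(T^*)=0$. For $T^*<r\le s$,
$$\limsup_{t\uparrow T^*}M(t,s)\le C\,\frac{|\Xi^*(r)|}{r-T^*}.$$
The right-hand side tends to zero as $r\downarrow T^*$. By (3.1) and bounded convergence, $W\to0$. This contradicts (3.7), so $T^*=T$.

Now (3.1) gives $W(T-)=0$, and (3.7) gives $X(T-)>0$. By (2.3), $\vartheta=T-t$ near $T$. There
$$\frac d{dt}|V|\le L-\frac{\beta|V|}{(T-t)^2},$$
where $L$ may depend on $n$ and $N$. For $T-t\le\beta/4$, every function $L'(T-t)^2$ with $L'\ge2L/\beta$ is a supersolution. Hence $|V|=O((T-t)^2)$, and $u$ is bounded on $[0,T)$. Thus $v_n$ is Lipschitz on $[0,T]$, which closes the induction.

*Step 3: small values of $W$.* Choose $\ell>0$ with $K\ell<e^{-\alpha T}c_0$, and set
$$c_1=\min\{\beta c_0,\ c_0e^{-\alpha T}\ell/4\}.$$
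Suppose $W(t)<c_1\varepsilon$. Then $X(t)\ge c_0\varepsilon$ by (3.7).

If $\sigma^-(t)\ge t+\ell$, Lemma 3.2(b) gives $\Xi_t\ge X(t)/2$ on an initial interval of length $e^{-\alpha T}\ell/4$. On that interval $Q(t,\cdot)\ge X(t)/2$, by Lemma 3.3(a). This gives $W(t)\ge c_1\varepsilon$, a contradiction. Hence $\sigma^-(t)-t<\ell$, and (3.2) holds. We conclude that $|E|\le C_0W$ a.e. on $\{W<c_1\varepsilon\}$.

*Step 4: truncation.* Put $A_n=\frac12\min\{W,c_1\varepsilon\}$. Then (3.4) follows from (3.1). Lemma 3.2(a) with $r=t+\vartheta$, together with (2.3) and (3.1), gives
$$|V|\,\vartheta\le C\varepsilon,\qquad \vartheta\ge cW/\varepsilon .$$
These imply $|u|\le C\varepsilon/\vartheta^3$, and hence (3.6).

On $\{W<c_1\varepsilon\}$, (3.5) follows from Step 3 and (2.4). On the complement, $\dot A_n=0$ a.e. and $\vartheta\ge c$. There $|X+\frac\beta2V|\le C\varepsilon\le CA_n$. This proves (3.5), which also shows that $A_n$ is Lipschitz. ∎

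**Remark 3.6 (Interpretation).** Where $A_n$ is comparable to $\varepsilon$, (3.6) says that the vehicle moves almost freely. Where $A_n$ is much smaller, (3.5) says that $V_n\approx-2X_n/\beta$ on average in time. These are the two phases of (1.2). The next section shows that the vehicles are in the correct phase, without having to locate individual switching times.

## 4. Convergence to the constrained flow

**Notation for this section.** Let $N$ be large, and put $\delta=\varepsilon^{1/4}$ and $h=\varepsilon^{1/8}$. By (3.4), (3.6), and the continuity of $A_n$,
$$
A_n(t)\ge\delta\varepsilon\quad\Longrightarrow\quad t<T\ \text{ and }\ |u_n|\le C\delta\ \text{ a.e. near }t. \tag{4.1}
$$

### 4.1. Upper bound on the look-ahead points

The first maximum principle holds for every value of $\alpha\beta$.

**Lemma 4.1 (Averages over the past).** *Fix $0\le j\le N$. Let $g$ be bounded and locally Lipschitz on $[0,T)$, with*
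$$w_j\le g+C_1\varepsilon,\qquad \dot w_n-\dot g\ge-\frac\beta2|u_n|\quad\text{a.e., for all }n>j .$$
*Then, for $n\ge j$ and $0\le s<t\le T$,*
$$\int_s^te^{-\kappa(t-r)}\bigl(w_n(r)-g(r)\bigr)\,dr\le C\delta+C_1T\varepsilon .$$

*Proof.* Fix $s$ and call the integral $\Psi_n(t)$. By (3.5),
$$\Psi_n(t)-\Psi_{n-1}(t)\le\int_s^te^{-\kappa(t-r)}(\dot A_n+\kappa A_n)\,dr\le A_n(t).$$
For a constant $L$ chosen below, maximize
$$\Psi_n(t)-\delta\varepsilon(n-j)-L\delta(T-t)\qquad\text{over } j\le n\le N,\ s\le t\le T .$$

Suppose the maximum is attained with $n>j$ and $t>s$. Comparison with $n-1$ gives $A_n(t)\ge\delta\varepsilon$, so (4.1) applies. In particular $t$ is interior, and $\Psi_n'(t)=-L\delta$. Almost everywhere near $t$,
$$\Psi_n''=\dot w_n-\dot g-\kappa\Psi_n'\ge-C\delta+\tfrac12\kappa L\delta .$$
This is positive if $L$ is large enough, which is impossible at a maximum.

The maximum is therefore attained with $n=j$ or $t=s$, and it is at most $C_1T\varepsilon$. The claim follows because $\varepsilon(n-j)\le1$. ∎

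For the rest of this section assume $\alpha\beta\le2$, so that $\gamma\ge0$. Define the errors
$$G_n(t)=w(t,n\varepsilon)-w_n(t),\qquad z_n(t)=x_n(t)-x(t,n\varepsilon).$$
They satisfy
$$
z_n+\frac\beta2\dot z_n=-G_n,\qquad z_n(0)=0,\qquad G_n(0)\le0,\qquad G_0\equiv0 . \tag{4.2}
$$

**Lemma 4.2 (The platoon brakes enough).** *For every $n$,*
$$\int_0^TG_n^-\,dt\le Ch,\qquad z_n\le Ch .$$

*Proof.* Put $g_j(t)=x_j(0)+\int_0^tp_j+\frac\beta2p_j(t)$. Lemma 3.1 gives
$$0\le w_j-g_j\le C\varepsilon,\qquad g_j\le w^f(\cdot,j\varepsilon),\qquad \dot g_j\le\gamma p_j\le v_{\max}.$$
For $n>j$ we have $v_n\ge p_n\ge p_j$. By (2.4) and $\gamma\ge0$, Lemma 4.1 applies with $g=g_j$.

Let $t\in[h,T)$ and $j\le n$. For $r\in[t-h,t]$,
$$w_n(r)\ge g_n(r)\ge w_n(t)-Ch,\qquad g_j(r)\le w^f(t,j\varepsilon)+Ch .$$
Lemma 4.1 with $s=t-h$ then gives
$$w_n(t)-w^f(t,j\varepsilon)\le C(h+\delta/h)\le Ch .$$
By (2.5), $\min_{j\le n}w^f(t,j\varepsilon)\le w(t,n\varepsilon)+y_+\varepsilon$. Hence $G_n\ge-Ch$ on $[h,T)$. On $[0,h]$ we use $|G_n|\le C$. This proves the first bound, and the second follows by solving (4.2). ∎

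### 4.2. Lower bound on the look-ahead points

**Lemma 4.3 (The platoon does not brake too much).** *For every $n$, $\int_0^T|G_n|\,dt\le Ch$.*

*Proof.* *Step 1: an inequality in time.* Let $a=2\gamma/\beta\ge0$. By (2.4), Proposition 2.7(b), and $\mathcal V(X_n)\ge0$,
$$\dot G_n\le-\gamma\dot z_n+\frac\beta2|u_n|=a(G_n+z_n)+\frac\beta2|u_n| .$$
We now average over the future. Define
$$F_n(t)=e^{\kappa t}\int_t^Te^{-(a+2\kappa)r}G_n(r)\,dr .$$
Then $F_n'=\kappa F_n-e^{-(a+\kappa)t}G_n$. Differentiating again and using $z_n\le Ch$,
$$
F_n''=\kappa^2F_n-e^{-(a+\kappa)t}(\dot G_n-aG_n)\ge\kappa^2F_n-Ch-\frac\beta2|u_n| . \tag{4.3}
$$

*Step 2: an inequality in the index.* Since $w$ is nonincreasing in $m$, (3.5) gives
$$G_n-G_{n-1}\le w_{n-1}-w_n\le-\dot A_n+\kappa A_n .$$
Integrating by parts, with $A_n\ge0$ and $A_n(T)=0$, we obtain
$$F_n(t)-F_{n-1}(t)\le e^{-(a+\kappa)t}A_n(t)\le A_n(t). \tag{4.4}$$

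*Step 3: the maximum.* Maximize $F_n(t)-\delta\varepsilon n$ over $0\le n\le N$ and $t\in[0,T]$. Suppose the maximum is positive. Then $n\ge1$ and $t<T$, because $F_0\equiv0$ and $F_n(T)=0$. Also $t>0$, since otherwise $F_n'(0)=\kappa F_n(0)-G_n(0)>0$.

By (4.4), $A_n(t)\ge\delta\varepsilon$. Thus (4.1) and (4.3) give $F_n''\ge\kappa^2F_n-Ch$ a.e. near $t$. At an interior maximum this forces $\kappa^2F_n(t)\le Ch$.

In every case, $F_n\le Ch$ for all $n$ and $t$. At $t=0$ this reads
$$\int_0^Te^{-(a+2\kappa)r}G_n(r)\,dr\le Ch .$$
Lemma 4.2 bounds the integral of the negative part of $G_n$, so the positive part obeys the same bound. ∎

### 4.3. Main theorem

**Theorem 4.4 (Continuum limit).** *Let Assumption 2.1 hold and let $\alpha\beta\le2$. There are constants $C$ and $N_0$ such that, for $N\ge N_0$, platoon solutions exist and every one of them satisfies*
$$
\max_{0\le n\le N}\Bigl(\|x_n-x(\cdot,n/N)\|_{L^\infty(0,T)}+\|v_n-v(\cdot,n/N)\|_{L^1(0,T)}\Bigr)\le CN^{-1/8},
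$$
*where $x$ is the constrained flow (2.6). The limit solves (1.2). Its restriction to $[0,t]$ depends neither on the horizon nor on the leader's motion after time $t$.*

*Proof.* Existence is Proposition 3.5. By (4.2),
$$\|z_n\|_{L^\infty}+\|\dot z_n\|_{L^1}\le C\|G_n\|_{L^1},$$
and Lemma 4.3 gives the estimate. The remaining assertions follow from Proposition 2.7 and formula (2.6). ∎

**Remark 4.5 (The norm for the speeds).** Step 2 of Proposition 3.5 shows that $V_n(T)=0$ for every $n$. At finite $N$, all vehicles therefore end with the leader's speed. The limit does not in general have this property, so uniform convergence of the speeds on $[0,T]$ can fail.

## 5. Anticipation above the threshold

Suppose now that $\alpha\beta>2$, so that $\gamma<0$. Free motion then damps closing speeds faster than the rate $2/\beta$. One might expect the platoon simply to leave the constraint after the leader stops its extra braking. We show that the platoon reacts before that moment.

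### 5.1. Two leaders with the same past

Take $x_\circ(m)=-m$ and $v_\circ\equiv v_*\in(0,v_{\max}]$. Choose $\lambda>0$ with $\lambda(e^{\alpha T}-1)\le\alpha v_*$. Consider two leaders with initial speed $v_*$:
$$
\text{(I)}\quad u_L=-\lambda\ \text{ on }[0,T],\qquad\qquad \text{(II)}\quad u_L=-\lambda\,\mathbf 1_{[0,T/2]} .
$$
Both satisfy Assumption 2.1(ii), and they agree on $[0,T/2]$.

A *limit* now means a uniform limit $x(t,m)$ of $x_{\lfloor mN\rfloor}(t)$ along a sequence of platoon solutions with $N\to\infty$. Since $0\le v_n\le v_{\max}$ and $0<X_n\le K\varepsilon$, every such sequence has a subsequence with a Lipschitz limit. Set
$$D_m(t)=x_L(t)-x(t,m),\qquad \Gamma_m=D_m+\frac\beta2\dot D_m .$$
Thus $\Gamma_m$ is the weak-$*$ limit of $w_0-w_{\lfloor mN\rfloor}$. The constraint $\partial_ty+\frac2\beta y\ge0$, integrated over the labels in $(0,m)$, would give $\Gamma_m\ge0$.

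### 5.2. Failure of causality

**Theorem 5.1 (Sharpness of the threshold).** *Let Assumption 2.1(i) hold and let $\alpha\beta>2$. For the data above there is $m_0>0$ with the following properties.*

(a) *Every limit behind leader (I) satisfies $\Gamma_m\ge0$ a.e. on $(0,T)$, for every $m$.*

(b) *Every limit behind leader (II) satisfies $\Gamma_m<0$ on a subset of $(0,T/2)$ of positive measure, for every $m\in(0,m_0)$.*

*In particular, no limit for (I) agrees on $[0,T/2]$ with a limit for (II).*

*Proof.* (a) By Lemma 3.1, $v_n\le v_*e^{-\alpha t}+K\varepsilon$. Hence $v_n-v_L\le\lambda/\alpha+K\varepsilon$. Using (2.4) and $\gamma<0$,
$$
\dot w_n-\dot w_0\ge\gamma(v_n-v_L)+\frac\beta2\bigl(\lambda-|u_n|\bigr)\ge\frac\lambda\alpha-|\gamma|K\varepsilon-\frac\beta2|u_n| .
$$
For large $N$, Lemma 4.1 applies with $j=0$ and $g=w_0$. Passing to the limit gives $\int_s^te^{\kappa r}\Gamma_m(r)\,dr\ge0$ for all $s<t$. This proves (a).

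(b) Fix a small $m>0$ and suppose that $\Gamma_m\ge0$ a.e. on $(0,T/2)$. The constants below are independent of $m$.

*Step 1: the inequality persists.* Passing to the limit in Lemma 3.1 gives, in distributions on $(0,T)$,
$$\dot D_m\le0,\qquad \ddot D_m+\alpha\dot D_m\ge u_L . \tag{5.1}$$
Since $\gamma<0$, it follows that
$$\dot\Gamma_m\ge\gamma\dot D_m+\frac\beta2u_L\ge\frac\beta2u_L .$$
Thus $\Gamma_m$ has no downward jump at $T/2$ and is nondecreasing afterwards. Hence $\Gamma_m\ge0$ a.e. on $(0,T)$.

*Step 2: the inequality is almost an equality.* Consider the prediction of a vehicle $n\le mN$ at time $0$. While $\Xi\ge0$, we have $\zeta(s)\ge v_*e^{-\alpha s}$. Also $x_{n-1}\le x_L$ and $x_n(0)\ge-m$. Therefore, for $s\le\min\{\sigma_n^-(0),T/2\}$,
$$
0\le\Xi(s)\le m-\frac\lambda\alpha\int_0^s(1-e^{-\alpha r})\,dr\le m-\frac\lambda2e^{-\alpha T}s^2 .
$$
For small $m$, this gives $\sigma_n^-(0)\le C\sqrt m$. By (3.4), the sum $B=\sum_{1\le n\le mN}A_n$ satisfies $B(0)\le Cm^{3/2}$. Summing (3.5) gives
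$$(e^{-\kappa t}B)'\le-e^{-\kappa t}\bigl(w_0-w_{\lfloor mN\rfloor}\bigr).$$
Integrate over $[0,T]$ and let $N\to\infty$. Since $\Gamma_m\ge0$, we obtain $\|\Gamma_m\|_{L^1(0,T)}\le Cm^{3/2}$. As $D_m(0)=m$, it follows that
$$\sup_{0\le t\le T}\bigl|D_m(t)-me^{-2t/\beta}\bigr|\le Cm^{3/2}. \tag{5.2}$$

*Step 3: contradiction.* Fix a nonzero test function $\varphi\ge0$ supported in $(T/2,T)$, where $u_L=0$. By (5.1) and (5.2),
$$
0\le\int D_m(\varphi''-\alpha\varphi')\,dt\le\frac{2m}\beta\Bigl(\frac2\beta-\alpha\Bigr)\int e^{-2t/\beta}\varphi\,dt+Cm^{3/2}.
$$
The coefficient of $m$ is negative because $\alpha\beta>2$. The inequality is therefore false for all $m$ below some $m_0>0$ that depends only on the data. ∎

**Remark 5.2 (What is not proved).**

(a) *The limit above the threshold.* For $\alpha\beta>2$, we prove neither convergence of the whole sequence nor a closed equation for its limits.

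(b) *Expanding traffic.* The ordering of the initial speeds and the sign of $u_L$ are essential to Lemma 3.1. Other data are not covered, nor is a scaling in which $\mathcal V(X)$ is replaced by $\mathcal V(NX)$.

(c) *Rate and uniqueness.* The exponent $1/8$ is not claimed to be optimal. We identify the limit by (2.6) and prove no general uniqueness theorem for (1.2).

## 6. Conclusions

For the dense braking platoons of Assumption 2.1, the product $\alpha\beta$ decides whether knowledge of the future can survive in the continuum limit of the TTC feedback.

If $\alpha\beta\le2$, it cannot. The limiting look-ahead points are the running minimum of their free values. Each vehicle moves freely until the kinematic TTC reaches $\beta/2$, and its spacing then decays at exactly the rate $2/\beta$. The horizon and the choice of Filippov solution leave no trace in the limit.

If $\alpha\beta>2$, the limiting platoon can respond to a change in the leader's braking before that change occurs, and it can violate the speed-gradient constraint. Identifying this anticipative limit, and treating platoons that both expand and compress, remain open.
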